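\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{Dissipativity-based static output feedback design under time-varying input delays: conditions of delay-independent size that are complete for a prescribed margin}
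\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives linear matrix inequalities (LMIs) for the static output feedback stabilization of discrete-time linear plants whose input delay varies arbitrarily in $[d_m,d_M]$. The LMIs are indexed by a level $\gamma$, and every solution yields a stabilizing gain. Conversely, they are feasible whenever some gain of norm at most $\gamma$ achieves a decay rate below $1-1/(\gamma d_M)$ and a weighted peak-to-peak gain at most $\gamma$. In this converse, a delay interval with fewer than $d_M/\gamma$ values is first widened to that length. Every stabilizing gain meets these requirements for some $\gamma$. For fixed $\gamma$ and fixed plant dimensions, the size of the LMIs is bounded independently of the delays, and their coefficients are computed in a number of arithmetic operations polynomial in $\log d_M$. A second set of convex conditions has the same guarantee. For fixed $\gamma$ and fixed numbers of inputs and outputs, its size is polynomial in both the plant order and $d_M$. The constants and exponents in these bounds are very large. We also exhibit a family of plants, with arbitrarily large $d_M$, that is stabilized at one fixed level although no gain admits a quadratic Lyapunov--Krasovskii functional.
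\end{abstract}

\noindent\textbf{Keywords:} Static output feedback; Time-varying delays; Discrete-time systems; Dissipativity-based control; Converse theorems; Computational complexity.

\section{Introduction}

Static output feedback (SOF) is easy to implement and hard to design. For continuous-time plants without delay, deciding whether a stabilizing gain exists is complete for the existential theory of the reals, although it takes polynomial time when the numbers of inputs and outputs are fixed \cite{Liu}. Stabilizability can also be characterized through dissipativity with a quadratic supply rate \cite{Madeira}.

A time-varying delay adds a second difficulty, which is present even for a scalar gain. Two approaches are available in discrete time. Quadratic Lyapunov--Krasovskii functionals (LKFs) lead to LMIs whose size does not depend on the maximal delay $d_M$, but these LMIs are only sufficient; see \cite{Seuret,Zhang} for representative criteria. Alternatively, the loop can be rewritten as a switched system whose dimension grows with $d_M$ \cite{Hetel,LimaSwitched}, and asymptotically exact tests for the joint spectral radius then apply \cite{BN,PJ}. Their guarantees are expensive here. To resolve a decay rate $1-c/d_M$ with $c$ fixed, the bound of \cite{PJ} asks for polynomials of degree at least proportional to $d_M$ in at least $d_M$ variables, hence for LMIs of size exponential in $d_M$. Converse results with explicit orders are known for the analysis of constant delays in continuous time \cite{Bajodek}.

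For SOF design with delays there are iterative procedures \cite{He} and, for constant delays in continuous time, a sufficient two-step convex procedure \cite{Braghini}. The closest work is that of Alves Lima and Madeira \cite{LM}. Given a scalar $\rho$, their main theorem provides non-iterative LMIs, of size independent of the delays, whose solution yields a gain $K=-R^{-1}S^\T$. That theorem has no converse. As explained in Section~\ref{sec:dissip}, it can only be feasible if the matrix with all entries equal to $\rho$ is already a stabilizing gain.

In this note we keep the supply rate, the formula for the gain and the delay-independent size of \cite{LM}, and we add a converse with an explicit level. Theorem~\ref{thm:main} finds a stabilizing gain whenever a gain with a prescribed margin exists, in the sense of Definition~\ref{def:margin}. For a fixed margin and fixed plant dimensions, the cost of writing down its LMIs is polylogarithmic in $d_M$, counted in arithmetic operations. Theorem~\ref{thm:poly} gives the same guarantee with conditions of size polynomial in the plant order and in $d_M$, for a fixed margin and fixed numbers of inputs and outputs. We know of no earlier conditions with either property. Both rest on one observation: up to a small disturbance, a delay sequence needs only a bounded number of distinct past control values in every $d_M$ steps. The contribution is theoretical, since the constants are far too large for direct numerical use.

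Several tools are borrowed. Stability is deduced from an inequality of Razumikhin type over a long horizon, as in the converse theorem of \cite{Gielen}. Splitting a sliding window into a suffix and a prefix of fixed blocks is a device from running-maximum filters \cite{vanHerk}. Pruning sets while merging them is standard for geometric coresets \cite{AHV}. The combination of finite approximations with gain conditions goes back at least to \cite{Tarraf}.

\medskip
\noindent\textbf{Notation.} For vectors, $|\cdot|$ is the maximum norm, $|\cdot|_1$ and $|\cdot|_2$ are the usual norms, and $|x|_P=(x^\T Px)^{1/2}$. The norm $\|K\|$ is induced by $|\cdot|$. The set of positive definite $n\times n$ matrices is $\mathbb{S}_n^+$. For a sequence $f$, $\|f\|_\alpha=\sup_{k\ge0}\alpha^{-k}|f(k)|$. For a compact set $X$, $h_X(\psi)=\max_{x\in X}\psi^\T x$ and $\Delta(X)=\conv(X-X)$. Intervals of times and delays consist of integers.

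\section{Problem formulation}

We study the plant
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k-d(k)),\qquad y(k)=Cx(k),
\end{equation}
with $x(k)\in\reals^n$, $u(k)\in\reals^m$ and $y(k)\in\reals^p$. The delay is unknown and varies arbitrarily within known bounds $1\le d_m\le d(k)\le d_M$. No assumption is made on $A$, $B$, $C$. The control law $u=Ky$, together with an auxiliary input disturbance $e$, gives
\begin{equation}\label{eq:cl}
x(k+1)=Ax(k)+B\big(Ky(k-d(k))+e(k)\big),\qquad x(k)=\phi(k)\ \text{ on }[-d_M,0].
\end{equation}
The gain $K$ is \emph{stabilizing} if \eqref{eq:cl} with $e=0$ is asymptotically stable for all delay sequences in $[d_m,d_M]$.

For an integer $\gamma\ge2$, called the \emph{level}, put
\[
\alpha=1-\frac1{\gamma d_M},\qquad D=\max\{d_M-d_m+1,\lceil d_M/\gamma\rceil\},\qquad d_\gamma=d_M-D+1 .
\]
Then $1\le d_\gamma\le d_m$. We have $d_\gamma=d_m$ as soon as $\gamma(d_M-d_m+1)\ge d_M$, hence at every level if $d_m\le d_M/2+1$. We will often use
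\begin{equation}\label{eq:alpha}
\alpha^{-d_M}\le2,\qquad \alpha^{\gamma d_M}\le\tfrac12 .
\end{equation}

\begin{defn}\label{def:margin}
The set $\cK_\gamma$ of \emph{gains with margin $1/\gamma$} consists of the gains with $\|K\|\le\gamma$ for which there are $c>0$ and $0<\beta<\alpha$ such that, for all delay sequences in $[d_\gamma,d_M]$, the solutions of \eqref{eq:cl} satisfy:
\begin{enumerate}[(a)]
\item $|x(k)|\le c\beta^k\max_j|\phi(j)|$ if $e=0$;
\item $\|y\|_\alpha\le\gamma\|e\|_\alpha$ if $\phi=0$.
\end{enumerate}
\end{defn}

The constant $c$ is unrestricted, so $\cK_\gamma$ does not depend on the state coordinates. By causality, (b) means that $|y(k)|\le\gamma\max_{j<k}\alpha^{k-j}|e(j)|$.

\begin{prob}\label{prob}
Given $A,B,C,d_m,d_M$ and $\gamma$, construct convex conditions that deliver a stabilizing gain whenever they are feasible, and that are feasible whenever $\cK_\gamma\neq\emptyset$. Neither their size nor their construction should be exponential in $d_M$.
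\end{prob}

\section{Theoretical preliminaries}

\subsection{Stability of time-delayed systems}

With $\chi(k)=(x(k),x(k-1),\dots,x(k-d_M))$, system \eqref{eq:cl} becomes
\begin{equation}\label{eq:aug}
\chi(k+1)=\bA_{d(k)}\chi(k)+\bB e(k),\qquad x(k)=\bJ\chi(k),
\end{equation}
where the matrices $\bA_d$ depend on $K$.

\begin{lem}[see {\cite[Ch.~1]{Jungers}}]\label{lem:jsr}
Consider a linear system that switches arbitrarily among finitely many matrices. If all its solutions tend to zero, then there are $c>0$ and $\beta<1$ such that all products of $k$ of these matrices have norm at most $c\beta^k$.
\end{lem}

It follows that \emph{every stabilizing gain belongs to $\cK_\gamma$ for all large $\gamma$}. Indeed, for large $\gamma$ we have $d_\gamma=d_m$ and $\alpha>\beta$. The gain in (b) is then at most a constant times $1/(\alpha-\beta)$, which stays bounded as $\gamma\to\infty$.

\begin{lem}\label{lem:half}
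Suppose that, for each $k_1\ge0$, a sequence $f$ satisfies $|f(k)|\le\frac12\max_{k_1-d_M\le j<k}|f(j)|+o(1)$ as $k\to\infty$. Then $f(k)\to0$.
\end{lem}

\begin{proof}
Taking $k_1=0$ gives $|f(k)|\le\max\{2,\max_{j<k}|f(j)|\}$ for large $k$, so $f$ is bounded. Hence $\limsup_k|f(k)|\le\frac12\sup_{j\ge k_1-d_M}|f(j)|$. Now let $k_1\to\infty$.
\end{proof}

\subsection{Dissipativity conditions}\label{sec:dissip}

As in \cite{Madeira,LM}, we use the supply rate
\[
w(u,y)=\begin{bmatrix}y\\u\end{bmatrix}^\T M\begin{bmatrix}y\\u\end{bmatrix},\qquad M=\begin{bmatrix}Q&S\\S^\T&R\end{bmatrix},\qquad R\succ0 .
\]
For $K=-R^{-1}S^\T$, the input $u=Ky$ minimizes $w(\cdot,y)$. Therefore $w(Ky,y)\le0$ for all $y$ whenever some matrix $K_0$ satisfies
\begin{equation}\label{eq:L0}
Q+SK_0+K_0^\T S^\T+K_0^\T RK_0\preceq0 .
\end{equation}

By a Schur complement, the inequality that involves $\rho$ in the main theorem of \cite{LM} is the strict form of \eqref{eq:L0}, with all entries of $K_0$ equal to $\rho$. The dissipation inequality of that theorem holds for every input, so feasibility forces this $K_0$ to be stabilizing. Since $K_0$ has rank at most one, the theorem is never feasible for $A=\lambda I_2$ and $B=C=I_2$ with $\lambda\ge1$. Below, $K_0$ likewise acts as a candidate gain, but it ranges over the explicit set
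\[
\cG_\gamma=\Big\{K_0\in\tfrac1{4\gamma p}\mathbb{Z}^{m\times p}:\ \|K_0\|\le\gamma\Big\}.
\]
This set has at most $(8\gamma^2p+1)^{mp}$ elements, and it depends neither on the plant matrices nor on the delays.

\subsection{Finsler's Lemma and John's Theorem}

\begin{lem}[Finsler; see \cite{OS}]\label{lem:finsler}
If $\Psi=\Psi^\T$ and $z^\T\Psi z<0$ for all $z\ne0$ with $\Gamma z=0$, then $\Psi\prec\mu\Gamma^\T\Gamma$ for all large $\mu$.
\end{lem}

\begin{lem}[John \cite{John}]\label{lem:john}
For every norm $\|\cdot\|_*$ on $\reals^n$ there is $P\in\mathbb{S}_n^+$ with $\|\xi\|_*\le|\xi|_P\le\sqrt n\,\|\xi\|_*$ for all $\xi$.
\end{lem}

\section{Main results}

Each theorem uses an integer accuracy parameter $N\ge2$, specified later. Given $N$, define
\begin{equation}\label{eq:horizon}
L=1+\gamma\lceil\log_2N\rceil,\qquad T=Ld_M,\qquad q=2\gamma L(2N)^m .
\end{equation}
By \eqref{eq:alpha}, $\alpha^{T-d_M}\le1/N$. Note that $q$ does not depend on the delays.

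\subsection{Sampling the past and rounding the gain}

For $a>0$, divide $[-a,a]^m$ into $(2N)^m$ cubes of side $a/N$, and assign each point to one cube that contains it.

\begin{lem}\label{lem:sample}
Let $|u(j)|\le a$ for $0\le j<T$. One can mark at most $q$ times in $[0,T)$ so that the following holds. Whenever $0\le j<T$ and $d_\gamma\le k-j\le d_M$, there is a marked time $\tau$ such that $d_\gamma\le k-\tau\le d_M$ and $u(\tau)$, $u(j)$ are assigned to the same cube.
\end{lem}

\begin{proof}
Split $[0,T)$ into consecutive blocks of length $D$, the last one possibly shorter. There are at most $\gamma L$ blocks. In each block, mark the first and the last visit of $u$ to each cube that it visits. This gives at most $q$ marks.

The window $[k-d_M,k-d_\gamma]$ contains $j$ and has $D$ elements, so it contains an endpoint of the block of $j$. If it contains the left endpoint, it contains the first visit in that block to the cube of $u(j)$. If it contains the right endpoint, it contains the last visit.
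\end{proof}

\begin{lem}\label{lem:round}
If $\cK_\gamma\ne\emptyset$, then some $K_0\in\cG_\gamma$ satisfies (a) of Definition~\ref{def:margin}, and satisfies (b) with $2\gamma$ in place of the factor $\gamma$.
\end{lem}

\begin{proof}
Round the entries of $K\in\cK_\gamma$ towards zero. This gives $K_0\in\cG_\gamma$ with $\|K_0-K\|\le1/(4\gamma)$. A solution for $K_0$ is a solution for $K$ with the additional disturbance $e'(k)=(K_0-K)y(k-d(k))$. Writing $\hat y(k)=\alpha^{-k}y(k)$, we get from \eqref{eq:alpha}
\[
\alpha^{-k}|e'(k)|\le\frac1{2\gamma}|\hat y(k-d(k))| .
\]
If $\phi=0$, then $\max_{j\le k}|\hat y(j)|\le\gamma\|e\|_\alpha+\frac12\max_{j\le k}|\hat y(j)|$, which proves the second claim.

Now let $e=0$ and let $\phi$ be arbitrary. From any time $k_1$ on, split the solution into the free response of the loop with gain $K$ and the response to $e'$. Properties (a) and (b) of $K$ show that $\hat y$ satisfies the hypothesis of Lemma~\ref{lem:half}. Thus $\alpha^{-k}e'(k)\to0$, and (a) for $K$ gives $\alpha^{-k}x(k)\to0$. Lemma~\ref{lem:jsr}, applied to the matrices $\alpha^{-1}\bA_d$ of $K_0$, proves (a) for $K_0$.
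\end{proof}

The next lemma turns the input-output margin into a storage function on $\reals^n$, with a constant that is independent of the plant matrices and of the delays.

\begin{lem}\label{lem:storage}
Let $K_0$ be as in Lemma~\ref{lem:round} and let $\kappa=24mn\gamma^4$. There is $P\in\mathbb{S}_n^+$ such that $|K_0C\xi|_2<|\xi|_P$ for $\xi\ne0$, and
\begin{equation}\label{eq:iss}
|x(k)|_P\le\kappa\Big(\alpha^k|\xi|_P+\max_{0\le j<k}\alpha^{k-j}|e(j)|\Big)
\end{equation}
for every solution of \eqref{eq:cl} with gain $K_0$, delays in $[d_\gamma,d_M]$, $x(0)=\xi$, and $x(j)=0$ for $j<0$.
\end{lem}

\begin{proof}
Put $g=2\gamma^2$ and $\zeta=(K_0y,\sigma x)$. By (a), the gain from $e$ to $x$ in the norm $\|\cdot\|_\alpha$ is finite, uniformly in the delay sequence. We can therefore fix $\sigma>0$ so small that $\|\zeta\|_\alpha\le g\|e\|_\alpha$ when $\phi=0$. Let $\|\xi\|_*$ be the supremum of $\|\zeta\|_\alpha$ over all delay sequences, for $e=0$, $x(0)=\xi$ and zero past. It is finite by (a), it is a norm, and $|K_0C\xi|\le\|\xi\|_*$.

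Take a solution as in the statement and fix $k$. From time $k$ on, set $e=0$ and continue with arbitrary delays. By superposition,
\[
|\zeta(j)|\le\alpha^jb\quad\text{for all }j,\qquad b=\|\xi\|_*+g\max_{0\le i<k}\alpha^{-i}|e(i)| .
\]
Let $x'$ be the undisturbed solution that starts at time $k$ from $x(k)$, with zero past and the same future delays, and let $\zeta'$ be its output. For $j\ge k$, the difference $x-x'$ is the response from rest to the disturbance that equals $K_0y(j-d(j))$ if $j-d(j)<k$ and vanishes otherwise. By \eqref{eq:alpha}, this disturbance has norm at most $2\alpha^jb$. Hence $|\zeta'(j)|\le(1+2g)\alpha^jb$. Taking the supremum over the future delays gives $\|x(k)\|_*\le3g\alpha^kb$.

By Lemma~\ref{lem:john} and scaling, choose $P$ with $2m\|\xi\|_*\le|\xi|_P\le2mn\|\xi\|_*$. Both claims follow, because $6mng^2=\kappa$.
\end{proof}

\subsection{Compressed open-loop models}\label{sec:models}

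In this subsection and the next one, set
\[
N=192mn\gamma^4=8\kappa,\qquad s=4q,\qquad \nu=n+1+ms,\qquad \delta=\frac1{8s(4N)^s}.
\]
These numbers depend only on $n$, $m$ and $\gamma$. Consider vectors $z=(\xi,a,u_0,\dots,u_{s-1})\in\reals^\nu$, with selectors $Jz=\xi$, $J_az=a$ and $U_jz=u_j$. Here $\xi$ is a plant state, $a$ is a scalar amplitude, and the $u_j$ are stored control values.

Let $\cI\subset\{*,0,\dots,s-1\}$. An \emph{$\cI$-step} is the matrix that replaces $\xi$ by $A\xi+Bv$ and keeps the other components of $z$, where
\begin{equation}\label{eq:step}
v=\varepsilon a\quad(\text{allowed if }*\in\cI),\qquad\text{or}\qquad v=u_j+\varepsilon a/N\quad(\text{allowed if }j\in\cI),
\end{equation}
for some $\varepsilon\in\{-1,1\}^m$. The first form represents a control value from the initial history. The second represents a stored value with a sampling error. Let $\cS_\cI(t)$ be the set of products of $t$ such steps, with $\cS_\cI(0)=\{I\}$.

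A \emph{model} is a tuple $\Theta=(\Theta_1,\dots,\Theta_s)$ with $\Theta_i\in\cS_{\cI_i}(t_i)$, for some sets $\cI_i\subset\{*,0,\dots,i-1\}$ and integers $t_i\ge0$. With $\tau_0=0$ and $\tau_i=t_1+\dots+t_i$, we require
\begin{equation}\label{eq:timing}
\begin{gathered}
t_i\le d_M,\qquad \tau_s=T,\qquad \tau_i\le d_M\ \text{ if }*\in\cI_i,\\
\tau_{i-1}-\tau_j\ge d_\gamma\ \text{ and }\ \tau_i-1-\tau_j\le d_M\ \text{ for all }j\in\cI_i\setminus\{*\}.
\end{gathered}
\end{equation}
Thus $\Theta_i$ covers the times $\tau_{i-1}\le k<\tau_i$, and the value $u_j$, issued at time $\tau_j$, is used only with admissible delays. The set $\cT$ of all models is finite and does not involve the gain.

A \emph{$\theta$-net} of a finite set $X$ is a subset $Y$ such that $X\subset Y+\theta\Delta(X)$. The set $\cT$ may be exponentially large in $d_M$, but a net of it can be found without listing it.

\begin{lem}\label{lem:net}
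There is $c=c(n,m,\gamma)$ such that a $\delta$-net $\cY$ of $\cT$ with at most $c$ elements can be computed with at most $c(1+\log d_M)^c$ arithmetic operations and comparisons.
\end{lem}

\begin{proof}
\emph{Rules for nets.} A $\theta$-net of a $\theta'$-net is a $(\theta+\theta')$-net. Unions, Cartesian products and affine images of $\theta$-nets are $\theta$-nets of the corresponding sets; for Cartesian products, use $\Delta(X\times X')=\Delta(X)\times\Delta(X')$. Under a bilinear product, a $\theta$-net and a $\theta'$-net give a $(\theta+\theta')$-net, because $xx'-yy'=(x-y)x'+y(x'-y')$.

\emph{Pruning.} Let $X\subset\reals^r$ be given as a list, and fix $x_0\in X$. Choose a basis $b_1,b_2,\dots$ of the span of $X-x_0$ greedily from $X-x_0$, taking each vector at maximal Euclidean distance from the span of the previous ones. For $x\in X$ write $x-x_0=\sum c_ib_i$. In the Gram--Schmidt basis, the $i$th coordinate of every element of $X-x_0$ is at most that of $b_i$ in modulus. Hence $|c_i|\le1+\sum_{j>i}|c_j|$, and so $|c_i|\le2^{r-1}$.

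Divide this range of coefficients into cells of side at most $\theta/r$, and keep one point of $X$ in each occupied cell. Two points of one cell differ by $\sum c_i'b_i$ with $\sum|c_i'|\le\theta$, which lies in $\theta\Delta(X)$. We obtain a $\theta$-net with at most $\lceil r2^r/\theta\rceil^r$ points. For fixed $r$, the cost is polynomial in $1/\theta$ and in the length of the list. Below, $r\le s\nu^2$.

\emph{Dyadic segments.} Put $\Lambda=\lceil\log_2(d_M+1)\rceil$ and $\theta=\delta/(2\Lambda(\Lambda+1))$. The elements of $\cS_\cI(t)$ share their diagonal blocks, and
\[
\begin{bmatrix}A^t&G\\0&I\end{bmatrix}\begin{bmatrix}A^t&G'\\0&I\end{bmatrix}=\begin{bmatrix}A^{2t}&A^tG'+G\\0&I\end{bmatrix}.
\]
So $\cS_\cI(2t)$ is an \emph{affine} image of $\cS_\cI(t)\times\cS_\cI(t)$, and squaring a net loses no accuracy. Start from $\cS_\cI(1)$, which has at most $(s+1)2^m$ elements, and alternately square and prune with accuracy $\theta$. This yields $\Lambda\theta$-nets of $\cS_\cI(2^\ell)$ for all $\cI$ and all $\ell<\Lambda$.

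\emph{Timing constraints.} Fix $\cI_1,\dots,\cI_s$. Then \eqref{eq:timing} is a system $Et\le b_0$ with integer $b_0$. The entries of $E$ lie in $\{-1,0,1\}$, and its number of rows is bounded in terms of $s$. For an integer vector $b$, define
\[
\cT_\ell(b)=\bigcup\Big\{\cS_{\cI_1}(2^\ell t_1)\times\dots\times\cS_{\cI_s}(2^\ell t_s):\ t\in[0,2^{\Lambda-\ell})^s,\ Et\le b\Big\}.
\]
We need $\cT_0(b_0)$. The set $\cT_\Lambda(b)$ is $\{(I,\dots,I)\}$ if $b\ge0$ and is empty otherwise. Splitting off the last binary digits of $t$ gives
\begin{equation}\label{eq:rec}
\cT_\ell(b)=\bigcup_{\pi\in\{0,1\}^s}\Big(\cS_{\cI_1}(2^\ell\pi_1)\times\dots\times\cS_{\cI_s}(2^\ell\pi_s)\Big)\cdot\cT_{\ell+1}\big(\lfloor(b-E\pi)/2\rfloor\big),
\end{equation}
where tuples are multiplied componentwise. The vectors $b$ reached at depth $\ell$ have the form $\lfloor(b_0-Et')/2^\ell\rfloor$ with $t'\in[0,2^\ell)^s$. Each of their entries takes at most $2s+1$ values, so their number is bounded in terms of $s$.

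Evaluate \eqref{eq:rec} on nets for $\ell=\Lambda-1,\dots,0$, and prune with accuracy $\theta$ each time. Each depth adds at most $(\Lambda+1)\theta$ to the error, so the result is a $\delta/2$-net of $\cT_0(b_0)$. Finally, take the union over all choices of $\cI_1,\dots,\cI_s$ and prune with accuracy $\delta/2$. This gives a $\delta$-net of $\cT$ whose size is bounded in terms of $n,m,\gamma$. The procedure makes $O(\Lambda)$ operations on lists of length polynomial in $\Lambda$.
\end{proof}

\subsection{Controller design}

Let $\cY$ be the net of Lemma~\ref{lem:net}. For a model $\Theta$, write $X_0=J$ and $X_i=J\Theta_i\cdots\Theta_1$. The following theorem solves Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Given a level $\gamma\ge2$ and $K_0\in\cG_\gamma$, assume that there exist $P\in\mathbb{S}_n^+$, $R\in\mathbb{S}_m^+$, $Q=Q^\T\in\reals^{p\times p}$ and $S\in\reals^{p\times m}$ such that \eqref{eq:L0} and
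\begin{gather}
\diag(-P,I_m)\preceq\diag(C,I_m)^\T M\diag(C,I_m),\label{eq:L1}\\
\Theta_i^\T\bP\Theta_i\preceq N^2\bP,\qquad i=1,\dots,s,\label{eq:L2}\\
X_s^\T PX_s-\frac1{16}\big(J^\T PJ+J_a^\T J_a\big)\preceq\sum_{j=0}^{s-1}\begin{bmatrix}CX_j\\U_j\end{bmatrix}^\T M\begin{bmatrix}CX_j\\U_j\end{bmatrix}\label{eq:L3}
\end{gather}
hold for all $\Theta\in\cY$, where $\bP=\diag(P,I_{\nu-n})$. Then $K=-R^{-1}S^\T$ exponentially stabilizes \eqref{eq:plant} for all delay sequences in $[d_m,d_M]$.

Conversely, if $\cK_\gamma\ne\emptyset$, then these LMIs are feasible for some $K_0\in\cG_\gamma$.

The number and the dimensions of the LMIs are at most a constant $c=c(n,m,p,\gamma)$. Their coefficients can be computed with at most $c(1+\log d_M)^c$ arithmetic operations and comparisons.
\end{thm}

\begin{proof}
The last statement follows from Lemma~\ref{lem:net}. For the other two, we close the loop around a model. Given a gain $K$, let $O_j$ be the matrix that overwrites the component $u_j$ of $z$ by $KC\xi$, and put
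\[
\Phi_K(\Theta)(\xi,a)=J\,\Theta_sO_{s-1}\cdots\Theta_2O_1\,\Theta_1O_0\,(\xi,a,0).
\]
The matrix $\Theta_i$ updates the plant state using only $\xi$, $a$ and $u_0,\dots,u_{i-1}$. Hence, for each $(\xi,a)$, there is exactly one $z=(\xi,a,u_0,\dots,u_{s-1})$ with
\begin{equation}\label{eq:closed}
U_jz=KCX_jz,\qquad j=0,\dots,s-1,
\end{equation}
and it satisfies $X_sz=\Phi_K(\Theta)(\xi,a)$.

\emph{Step 1: contraction of all models.} Assume that the LMIs hold and let $K=-R^{-1}S^\T$, so that $w(Ky,y)\le0$. In this step, operator norms are taken with respect to $|\xi|_P$, $|z|_\bP$ and $(|\xi|_P^2+a^2)^{1/2}$. Inequality \eqref{eq:L1} gives $|KC\xi|_2\le|\xi|_P$, hence $\|O_j\|\le2$. Evaluating \eqref{eq:L3} on the vectors \eqref{eq:closed} gives $\|\Phi_K(\Theta)\|\le1/4$ for $\Theta\in\cY$.

Let $\omega$ be the maximum of $\|\Theta_i\|$ over all $i$ and all $\Theta\in\cT$. By the net property, for each $\Theta\in\cT$ there is $\Theta'\in\cY$ with $\|\Theta_i-\Theta_i'\|\le2\delta\omega$ for all $i$. With \eqref{eq:L2} this gives $\omega\le N+2\delta\omega$, so $\omega\le2N$. Replacing the factors one at a time yields
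\[
\|\Phi_K(\Theta)-\Phi_K(\Theta')\|\le2s\delta(4N)^s=\tfrac14 .
\]
Therefore $\|\Phi_K(\Theta)\|\le1/2$ for every $\Theta\in\cT$.

\emph{Step 2: the models reproduce every solution.} Take a solution of \eqref{eq:cl} with $e=0$, and put $a=\max_{-d_M\le j<T}|x(j)|_P$. We claim that $|x(T)|_P^2\le a^2/2$, and we may assume $a>0$. The control $u=Ky$ satisfies $|u(j)|\le a$ on $[-d_M,T)$. Apply Lemma~\ref{lem:sample}. For each $k\in[0,T)$ there is $\varepsilon(k)\in[-1,1]^m$ such that one of the following holds:
\begin{itemize}
\item $k-d(k)<0$, so that $k<d_M$, and $u(k-d(k))=\varepsilon(k)a$;
\item $u(k-d(k))=u(\tau)+\varepsilon(k)a/N$ for a marked time $\tau$ with $d_\gamma\le k-\tau\le d_M$.
\end{itemize}
Collect the times $0,d_M,\dots,Ld_M$, together with those of $\tau$, $\tau+d_\gamma$ and $\tau+d_M+1$ that lie in $[0,T]$, for all marked $\tau$. There are at most $L+1+3q\le s+1$ of them. List them increasingly as $\tau_0,\dots,\tau_s$, repeating $T$ if necessary.

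Let $\cI_i$ contain $*$ if the first case occurs in $[\tau_{i-1},\tau_i)$, and let it contain $j$ if the second case occurs there with $\tau=\tau_j$. By the choice of the $\tau_i$, a segment that meets $[0,d_M)$ is contained in it. The same is true of $[\tau+d_\gamma,\tau+d_M]$ for a marked $\tau$. Hence $\cI_i\subset\{*,0,\dots,i-1\}$ and \eqref{eq:timing} holds.

Thus $x(T)$ is given by the formula for $\Phi_K(\Theta)(x(0),a)$, except that the vectors $\varepsilon(k)$ lie in the cube instead of at its vertices. That formula is affine in each $\varepsilon(k)$ separately. So $x(T)$ is a convex combination of vectors $\Phi_K(\Theta)(x(0),a)$ with $\Theta\in\cT$. Step~1 gives $|x(T)|_P^2\le\frac14(|x(0)|_P^2+a^2)\le a^2/2$, as claimed.

Shifting time, we obtain
\[
|x(k+T)|_P^2\le\tfrac12\max_{k-d_M\le j<k+T}|x(j)|_P^2\qquad\text{for all }k\ge0 .
\]
The maximum of $|x|_P^2$ is therefore at least halved from each window of length $T+d_M$ to the next. This proves exponential stability.

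\emph{Step 3: the converse.} Take $K_0$ and $P$ from Lemmas~\ref{lem:round} and \ref{lem:storage}. Choose $M$ so that $w(u,y)=\mu|u-K_0y|_2^2$ with $\mu>0$. Then $R\succ0$ and \eqref{eq:L0} holds. Since $|K_0C\xi|_2<|\xi|_P$ for $\xi\neq0$, Lemma~\ref{lem:finsler} gives \eqref{eq:L1} for large $\mu$.

To check \eqref{eq:L2}, write $z=(\xi,z')$. A solution with zero past and $d\equiv d_M$ receives no feedback at the times $k<d_M$. Since $t_i\le d_M$, the vector $J\Theta_iz$ is the state at time $t_i$ of such a solution, with the inputs \eqref{eq:step} as disturbance. These inputs have norm at most $2|z'|_2$. By \eqref{eq:iss}, $|J\Theta_iz|_P\le\kappa(|\xi|_P+2|z'|_2)$. Hence $|\Theta_iz|_\bP^2\le(5\kappa^2+1)|z|_\bP^2\le N^2|z|_\bP^2$.

To check \eqref{eq:L3}, let $z\ne0$ satisfy \eqref{eq:closed} with $K=K_0$, so that $(\xi,a)\ne0$. The steps of $\Theta$ generate a solution of \eqref{eq:cl} with $x(0)=\xi$ and zero past, as follows:
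\begin{itemize}
\item a step $v=\varepsilon a$ occurs at a time $k<d_M$, and corresponds to $d(k)=d_M$ and $e(k)=\varepsilon a$;
\item a step $v=u_j+\varepsilon a/N$ corresponds to $d(k)=k-\tau_j\in[d_\gamma,d_M]$ and $e(k)=\varepsilon a/N$.
\end{itemize}
Since $\alpha^{T-d_M}\le1/N$ and $N=8\kappa$, estimate \eqref{eq:iss} gives $|X_sz|_P\le(|\xi|_P+|a|)/8$. Hence $|X_sz|_P^2\le(|\xi|_P^2+a^2)/32$. The left-hand side of \eqref{eq:L3} is thus negative definite on the subspace \eqref{eq:closed}. Its right-hand side is the form $\mu\sum_j|(U_j-K_0CX_j)z|_2^2$. By Lemma~\ref{lem:finsler}, \eqref{eq:L3} holds for all of the finitely many models once $\mu$ is large.
\end{proof}

The choice of $K_0$ can be left to the solver, and varying the level gives an exact characterization.

\begin{cor}\label{cor}
For each $\gamma$, the conditions of Theorem~\ref{thm:main} for all $K_0\in\cG_\gamma$ can be merged into a single LMI problem, of size bounded in terms of $n,m,p,\gamma$. A stabilizing gain exists if and only if this problem is feasible for some $\gamma$. In particular, it is feasible for some $\gamma$ whenever the conditions of \cite{LM} are feasible for some $\rho$.
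\end{cor}

\begin{proof}
Make the LMIs homogeneous by multiplying their constant terms by a new scalar variable $\lambda$. Take one copy of all the variables for each $K_0$. In each copy add a variable $\vartheta\ge0$ with $P\succeq\vartheta I$, $R\succeq\vartheta I$ and $\lambda\ge\vartheta$, and require the variables $\vartheta$ to sum to one.

A copy with $\vartheta>0$, divided by its $\lambda$, solves the LMIs of Theorem~\ref{thm:main}. Conversely, a solution of those LMIs can be scaled so that $\vartheta=1$ is allowed, with all other copies set to zero. The equivalence follows because every stabilizing gain lies in some $\cK_\gamma$.
\end{proof}

Infeasibility at level $\gamma$ proves that $\cK_\gamma=\emptyset$. It does not exclude stabilizing gains with a smaller margin, and we give no bound on the level that a stabilizable plant may need. The polylogarithmic bound counts arithmetic operations. For rational data, the stored matrices are products of at most $2d_M$ steps, so the bit cost of the construction is polynomial in $d_M$ and in the length of the data.

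\subsection{Plants of large order}

The size bound in Theorem~\ref{thm:main} is not polynomial in $n$. Linear storage functions remove this dependence, at the price of a size polynomial in $d_M$. In this subsection we use \eqref{eq:horizon} with $N=72\gamma^4$, so that $q$ depends only on $m$ and $\gamma$.

Let $K_0\in\cG_\gamma$, and let $\bA=\bA_{d_M}$ be its matrix in \eqref{eq:aug}. Suppose that the spectral radius of $\bA$ is less than $\alpha$. Let $W$ solve $W=\alpha^{-2}\bA W\bA^\T+\bB\bB^\T$, and put $c_0=m\gamma d_M$ and $T_0=\gamma d_M\lceil\log_2c_0\rceil$. The effect of the past on the state will be enclosed in the compact convex set
\[
\cX=\Big\{\sum_{j\ge0}\bJ\bA^j\bB e_j:\ |e_j|\le1\ \text{for }j<T_0,\quad\sum_{i\ge0}\alpha^{2i}|e_{T_0+i}|_2^2\le c_0^2\Big\}.
\]
Its support function is
\[
h_\cX(\psi)=\sum_{j<T_0}\big|(\bJ\bA^j\bB)^\T\psi\big|_1+c_0\big|(\bJ\bA^{T_0})^\T\psi\big|_W .
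\]
Every sequence with $\sup_j|e_j|\le1$ is allowed in $\cX$, because $m/(1-\alpha^2)\le c_0$. Every allowed sequence satisfies $\alpha^j|e_j|\le1$, because $\alpha^{T_0}c_0\le1$.

A \emph{marking} is a list of at most $q$ pairs $(\tau_j,\cC_j)$, where $\tau_j\in[0,T)$ and $\cC_j$ is one of the $(2N)^m$ closed cubes of side $\gamma/N$ that divide $[-\gamma,\gamma]^m$. For $0\le k<d_M$ put $\cU(k)=[-\gamma,\gamma]^m$. For $d_M\le k<T$, let $\cU(k)$ be the convex hull of the cubes $\cC_j$ with $d_\gamma\le k-\tau_j\le d_M$. We consider only markings for which all the sets $\cU(k)$ are nonempty.

\begin{thm}\label{thm:poly}
Given a level $\gamma\ge2$, let $K_0\in\cG_\gamma$ be such that $\bA$ has spectral radius less than $\alpha$. Assume that for each marking, and each row $f^\T$ of $C$ or of $-C$, there exist vectors $\lambda_j\in\reals^m$ such that
\begin{equation}\label{eq:lin}
2\gamma\,h_\cX(\psi(0))+\sum_{k=0}^{T-1}h_{\cU(k)}\big(B^\T\psi(k+1)\big)+\sum_jh_{\cC_j}(\lambda_j)\le\frac12,
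\end{equation}
where $\psi(T)=f$ and $\psi(k)=A^\T\psi(k+1)-\sum_{j:\tau_j=k}C^\T K_0^\T\lambda_j$. Then $K_0$ exponentially stabilizes \eqref{eq:plant} for all delay sequences in $[d_m,d_M]$.

Conversely, if $\cK_\gamma\ne\emptyset$, then some $K_0\in\cG_\gamma$ satisfies these assumptions.

For fixed $m$, $p$ and $\gamma$, conditions \eqref{eq:lin} form a second-order cone program, hence an LMI problem, of size polynomial in $n$ and $d_M$. It can be constructed with polynomially many arithmetic operations.
\end{thm}

\begin{proof}
There are at most $(1+T(2N)^m)^q$ markings. The vectors $\psi(k)$ are affine in the $\lambda_j$, and \eqref{eq:lin} is a sum of one Euclidean norm and of polynomially many explicit polyhedral functions. The spectral test and the computation of $W$ reduce to Lyapunov equations of order $n(d_M+1)$. This proves the last statement.

Every solution of $x(k+1)=Ax(k)+Bv(k)$ satisfies the following dissipation equality, with storage function $\psi(k)^\T x$:
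\begin{equation}\label{eq:ident}
f^\T x(T)=\psi(0)^\T x(0)+\sum_{k=0}^{T-1}\psi(k+1)^\T Bv(k)+\sum_j\lambda_j^\T K_0y(\tau_j).
\end{equation}

\emph{Sufficiency.} An undisturbed closed-loop solution satisfies $\chi(k+1)=\bA\chi(k)+\bB e(k)$ with $e(k)=K_0\big(y(k-d(k))-y(k-d_M)\big)$. Fix $0\le k_1\le k_0$, and let $a>0$ be any upper bound for $|y|$ on $[k_1-d_M,k_0+T)$. Then $|e|\le2\gamma a$ on $[k_1,k_0)$, and so
\[
x(k_0)\in\bJ\bA^{k_0-k_1}\chi(k_1)+2\gamma a\,\cX .
\]
Apply Lemma~\ref{lem:sample} to the sequence $u(k_0+\cdot)/a$, which is bounded by $\gamma$. It gives a marking such that $u(k_0+\tau_j)\in a\,\cC_j$ and the input applied at time $k_0+k$ lies in $a\,\cU(k)$. Now \eqref{eq:ident} and \eqref{eq:lin} give
\[
|y(k_0+T)|\le\tfrac12a+c\,|\bA^{k_0-k_1}\chi(k_1)|,
\]
where $c$ is the largest of the finitely many numbers $|\psi(0)|_1$. By Lemma~\ref{lem:half}, $y\to0$. Hence $e\to0$ and $\chi\to0$, and Lemma~\ref{lem:jsr} gives exponential stability.

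\emph{Converse.} Take $K_0$ from Lemma~\ref{lem:round}. The spectral condition follows from (a). By \eqref{eq:ident}, the left-hand side of \eqref{eq:lin} is the maximum of
\[
f^\T x(T)+\sum_j\lambda_j^\T\big(r_j-K_0y(\tau_j)\big)
\]
over $x(0)\in2\gamma\cX$, $v(k)\in\cU(k)$ and $r_j\in\cC_j$. This set is compact and convex, and the function is affine in each of the two groups of variables. By the minimax theorem, the infimum over the $\lambda_j$ equals the maximum of $f^\T x(T)$ subject to
\begin{equation}\label{eq:primal}
x(0)\in2\gamma\cX,\qquad v(k)\in\cU(k),\qquad K_0y(\tau_j)\in\cC_j,
\end{equation}
with value $-\infty$ if these constraints are infeasible. It suffices to show that \eqref{eq:primal} implies $|y(T)|\le1/4$.

Lemma~\ref{lem:round} provides the estimate
\begin{equation}\label{eq:gain}
|y(k)|\le2\gamma\sup_{j<k}\alpha^{k-j}|e(j)|
\end{equation}
for solutions that start from rest. It remains true if, at each time, the delayed output is replaced by a convex combination of outputs with delays in $[d_\gamma,d_M]$. Indeed, for fixed $e$, the vector $y(k)$ is affine in the weights used at any single time. It also remains true for a solution that starts from rest at time $-\infty$, with $d(j)=d_M$ and $\alpha^{-j}e(j)$ bounded for $j<0$. To see this, truncate $e$ and pass to the limit, using the spectral condition.

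By the definition of $\cX$, the vector $x(0)$ is the state of such a solution, with $|e(j)|\le2\gamma\alpha^j$ for $j<0$. Thus $|y(j)|\le4\gamma^2\alpha^j$ for $j\le0$. For $0\le k<d_M$, take $d(k)=d_M$ and $e(k)=v(k)-K_0y(k-d_M)$. By \eqref{eq:alpha},
\[
|e(k)|\le(2\gamma+8\gamma^3)\alpha^k\le9\gamma^3\alpha^k .
\]
For $k\ge d_M$, the input $v(k)$ is a convex combination of values $K_0y(\tau_j)$ with admissible delays, plus an error $e(k)$ with $|e(k)|\le\gamma/N$. Since $\alpha^T\le1/N$, estimate \eqref{eq:gain} gives $|y(T)|\le18\gamma^4/N=1/4$.
\end{proof}

\section{Numerical example}

The following family can be treated by hand. It shows that a fixed level covers plants that no refinement of quadratic LKFs can handle. Let $d_m=1$, $\epsilon=1/(60d_M)$, and consider the unstable plant
\[
A=\begin{bmatrix}1+\epsilon&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}\epsilon\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&\tfrac14\end{bmatrix}.
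\]
Following \cite{Hetel}, by a \emph{quadratic LKF} we mean positive definite quadratic forms $V_1,\dots,V_{d_M}$ in $\chi$ such that $V_{d'}(\bA_d\chi)<V_d(\chi)$ for all $d,d'$ and all $\chi\ne0$. The functional may thus depend on the current delay. The one used in \cite{LM} is a special case.

\begin{prop}
For every $d_M$, the gain $K=-2$ belongs to $\cK_{400}$, so Theorems~\ref{thm:main} and \ref{thm:poly} deliver a stabilizing gain at level $400$. If $d_M\ge92$, no gain admits a quadratic LKF.
\end{prop}

\begin{proof}
Let $K=-2$, $\phi=0$ and $v(k)=x_2(k+1)+\frac43x_1(k)$. With $j=k-d(k)$, system \eqref{eq:cl} reads
\begin{align*}
x_1(k+1)&=(1-\epsilon/3)x_1(k)+\epsilon v(k),\\
v(k)&=\tfrac43\big(x_1(k)-x_1(j)\big)-\tfrac23\big(x_1(j)-x_1(j-1)\big)-\tfrac12v(j-1)+e(k).
\end{align*}
Let $\beta=1-\epsilon/6=1-1/(360d_M)$, which is less than $\alpha$ for $\gamma=400$. Take $\omega\in[\beta,1)$, and compute weighted norms on an arbitrary finite horizon. The first equation gives $\|x_1\|_\omega\le6\|v\|_\omega$ and $|x_1(i+1)-x_1(i)|\le3\epsilon\omega^i\|v\|_\omega$. Since $\omega^{-d_M-1}\le180/179$, the second gives
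\[
\|v\|_\omega\le\tfrac{180}{179}\big(6\epsilon d_M+\tfrac12\big)\|v\|_\omega+\|e\|_\omega\le\tfrac23\|v\|_\omega+\|e\|_\omega .
\]
Hence $\|x_1\|_\omega\le18\|e\|_\omega$, $\|x_2\|_\omega\le28\|e\|_\omega$ and $\|y\|_\omega\le25\|e\|_\omega$. With $\omega=\alpha$ this proves (b). For $\phi\ne0$, the first equation still holds for $k\ge0$ and the second for $k>d_M$. The same inequalities then hold with additional terms proportional to $\max_j|\phi(j)|$. With $\omega=\beta$ this proves (a).

Now suppose that $d_M\ge92$ and that some gain $K$ admits a quadratic LKF. The loop is then stable for each constant delay $d$. Its characteristic polynomial
\[
z^{d+1}(z-1-\epsilon)-K\big(\epsilon z+\tfrac14(z-1-\epsilon)\big)
\]
must be positive at $z=1$, which gives $K<-4/3$.

Put $V=V_{d_M}$, $\bA=\bA_{d_M}$ and $f=(0,-1-\epsilon)^\T$. Number the blocks of $\chi$ from $0$ to $d_M$. Let $\chi_j$ have $f$ in block $j$, $B$ in block $j+1$, and zeros elsewhere. Then $\chi_1=\bA(\bA-(1+\epsilon)I)\bB$. Since $\bA$ does not increase $V$,
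\[
V(\chi_1)\le(2+\epsilon)^2V(\bB)<5V(\bB).
\]
For $1\le j\le d_M-3$, the delay $d_M$ maps $\chi_j$ to $\chi_{j+1}$. The delays $j+1$ and $j+2$ then map $\chi_{j+1}$ to $\chi_{j+2}+Ky_1\bB$ and $\chi_{j+2}+Ky_2\bB$, respectively, where $y_1=Cf<-\frac14$ and $y_2=CB>\frac14$. The value of $V$ at each of these two vectors is less than $V(\chi_j)$. Averaging with the weights that cancel the cross terms gives
\[
V(\chi_j)>V(\chi_{j+2})+K^2|y_1|y_2V(\bB)>V(\chi_{j+2})+\tfrac19V(\bB).
\]
Summing over $j=1,3,\dots,89$ yields $V(\chi_1)>5V(\bB)$, a contradiction.
\end{proof}

\section{Conclusion}

We have given two sets of convex conditions for SOF stabilization under arbitrarily varying input delays. Both are sufficient at every level, and both are feasible at level $\gamma$ whenever a gain with margin $1/\gamma$ exists. For a fixed level and fixed dimensions, the first has delay-independent size and is built in polylogarithmically many arithmetic operations. For a fixed level and fixed numbers of inputs and outputs, the second has size polynomial in the plant order and in the delay.

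Three questions remain open: whether the dependence on $\gamma$ can be reduced to a practical one, whether narrow delay intervals can be treated at a fixed level without widening them, and whether a cost polynomial in both $n$ and $\log d_M$ is possible.

\end{document}
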